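# Worst-Case Accuracy of the Compressive Inverse: From κ to √κ at √N Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a compressible inverse light transport matrix can be acquired from forward measurements. We consider real $N\times N$ matrices with singular values in $[1,\kappa]$. The inverse is assumed to lie within root-mean-square row distance $\varepsilon$ of a matrix with at most $k\ge2$ nonzeros per row and column.

Fix $k$, $\varepsilon$, $a\in(0,1)$ and $\kappa\ge60/(1-a)$, and let $N$ grow. With $N^a$ illumination patterns, the optimal worst-case error has order $\min(1,\kappa\varepsilon)$ for $a<1/2$ and order $\min(1,\sqrt\kappa\,\varepsilon)$ for $a>1/2$. The constants depend only on $a$. The lower bounds hold for adaptive, randomized patterns and unlimited computation. The upper bounds use Bernoulli patterns and exhaustive search.

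We also show that the $\ell_2/\ell_1$ guarantee of $\ell_1$ minimization needs $\kappa^2k$ patterns, up to logarithmic factors, when $\kappa$ exceeds a constant multiple of $\log(2k)$ and $N\ge\kappa^2k$. Our hard matrices have signed entries and are not diagonally dominant. All proofs are in the supplementary material at the end.

## 1 Introduction

A forward light transport matrix (f-LTM) $T$ maps an illumination pattern to an image. The inverse light transport matrix (i-LTM) $H=T^{-1}$ removes interreflections and separates light bounces [16]. Chu, Ng, Pahwa, Quek and Huang [5] observed that measurements $C=TL$ satisfy $HC=L$. Each row of $H$ can therefore be sought by sparse recovery, with the observations as the encoding matrix. They prove that $\ell_1$ minimization recovers $k$-sparse rows if

$$\kappa_{2k}^2(T)\,\gamma_{L^T}(2k)<1+\sqrt2 . \tag{1}$$

Here $\kappa_{2k}$ is a restricted condition number and $\gamma_{L^T}$ is a restricted isometry ratio of the patterns. They interpret Eq. 1 as a trade-off between conditioning and the number of patterns.

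Their theorem concerns exactly sparse rows, whereas their argument about light transport gives only compressible ones. For exactly sparse rows, exhaustive search removes the dependence on conditioning altogether. We ask whether better patterns or better algorithms can also remove it for compressible rows.

In the worst case they cannot, and we determine how much can be gained. Row-by-row regression amplifies the compression error by the condition number $\kappa$. Below about $\sqrt N$ patterns, no method does better. Above that point the amplification drops to $\sqrt\kappa$, and it stays there through $N^a$ patterns for every fixed $a<1$. These statements hold for fixed sparsity and compression error, sufficiently large fixed $\kappa$, and $N\to\infty$.

## 2 Previous Work

The problem connects light transport acquisition, sparse regression and matrix–vector query complexity.

### 2.1 Forward light transport acquisition

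Peers et al. [14] and Sen and Darabi [17] acquire a compressible f-LTM by compressed sensing. In that problem, $O(k\log N)$ random patterns recover every row to within a constant multiple of its best $k$-term error, regardless of conditioning [6].

Recent work treats approximation of a queried matrix with a prescribed sparsity pattern [2, 13] or from a general finite family [1]. Those results concern the queried matrix itself. Here the structure belongs to its inverse.

### 2.2 Compressed sensing with correlated designs

For Gaussian patterns, the rows of $C^T$ have covariance $TT^T$. The estimate of Raskutti, Wainwright and Yu [15] then shows that $\ell_1$ minimization succeeds with $O(\kappa^2k\log N)$ patterns. This removes the ceiling on conditioning in Eq. 1.

Known obstructions for ill-conditioned sparse regression include bounds under complexity assumptions [20] and bounds for preconditioned Lasso programs [9]. Our lower bounds concern compressible rows and cover all algorithms, including those that choose the patterns.

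### 2.3 Inversion from matrix–vector products

Dereziński, Epperly and Meyer [7] prove that solving a linear system from forward products alone needs $\Omega(N)$ products, even for an orthogonal matrix. See also [8]. This does not settle our problem: their hard inverse is incompressible, and Lemma 3.1 below shows that our problem is easy when $\kappa=1$. Their lower bound for estimating $\operatorname{tr}T^{-1}$, which allows transposed products, has order $\kappa\log N$. Our lower bounds are polynomial in $N$ at fixed $\kappa$.

Several tools are borrowed. We handle adaptive queries by rotation invariance, as in [7]. The entropy inequality on $SO(n)$ is due to Barthe, Cordero-Erausquin, Ledoux and Maurey [3], following Carlen, Lieb and Loss [4]. Hiding a secret in a product of group elements is an idea from cryptography [12], and encoding a matrix product in a block bidiagonal inverse is classical. Our upper bound uses a cycle estimator of the kind in [10, 11] and minimum-distance selection [19].

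## 3 Limits of the Compressive Inverse

An orthonormal sparsifying basis can be absorbed into the patterns and observations, so we take it to be the standard basis. We write $\|\cdot\|$ for the Euclidean or operator norm, and set

$$\langle A,B\rangle=\frac1N\operatorname{tr}(A^TB),\qquad \|A\|_\circ=\frac{\|A\|_F}{\sqrt N}.$$

Thus $\|A\|_\circ$ is the root-mean-square row norm. The letters $c,K$ denote positive absolute constants that may change between occurrences. Throughout, $N\ge2$, $1\le k\le N$ and $0<\varepsilon\le1$.

**Definition 3.1.** The class $\mathcal T=\mathcal T(N,k,\kappa,\varepsilon)$ consists of the real $N\times N$ matrices $T$ with singular values in $[1,\kappa]$ such that $\|T^{-1}-S\|_\circ\le\varepsilon$ for some $S$ with at most $k$ nonzeros in each row and each column.

An *$m$-pattern scheme* chooses vectors $l_1,\dots,l_m$, possibly adaptively and at random. It observes each $Tl_t$ exactly and outputs any matrix $\widehat H$. It may know $k,\kappa,\varepsilon$.

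The *optimal error* $\mathcal E(m)$ is the infimum of the numbers $r$ for which some $m$-pattern scheme satisfies

$$\Pr\big(\|\widehat H-T^{-1}\|_\circ\le r\big)\ge2/3\quad\text{for every }T\in\mathcal T .$$

The output $\widehat H=0$ shows that $\mathcal E(m)\le1$.

**Theorem 3.1.** *Fix $k\ge2$, $\varepsilon\in(0,1]$, $a\in(0,1)$ and $\kappa\ge60/(1-a)$. Put $m=\lfloor N^a\rfloor$. For all sufficiently large $N$,*

$$\frac1{240}\min(1,\kappa\varepsilon)\le\mathcal E(m)\le3\min(1,\kappa\varepsilon)\qquad\text{if }a<\tfrac12,$$

$$\frac{\sqrt{1-a}}{32}\min(1,\sqrt\kappa\,\varepsilon)\le\mathcal E(m)\le8\min(1,\sqrt\kappa\,\varepsilon)\qquad\text{if }a>\tfrac12 .$$

| Number of patterns | Compressible f-LTM | Compressible i-LTM |
|---|---|---|
| $N^a$, $0<a<1/2$ | $O(\varepsilon)$ | $\Theta(\min(1,\kappa\varepsilon))$ |
| $N^a$, $1/2<a<1$ | $O(\varepsilon)$ | $\Theta_a(\min(1,\sqrt\kappa\,\varepsilon))$ |
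| $N$ | $0$ | $0$ |

Table 1: Acquisition error when the target has compression error $\varepsilon$, under the assumptions of Theorem 3.1.

The theorem follows from the four finite-dimensional bounds in Sections 3.1 and 3.2.

### 3.1 Reconstruction below $\sqrt N$ patterns

The baseline is a least-squares version of the $\ell_0$ program in [5]. Its analysis is standard.

**Lemma 3.1.** *If $m\ge Kk\log N$, then $\mathcal E(m)\le3\kappa\varepsilon$. This is achieved by Bernoulli patterns and $k$-sparse least squares on each row.*

Raising the number of patterns from logarithmic to almost $\sqrt N$ gains at most a constant factor.

**Theorem 3.2.** *Let $k\ge2$, $\kappa\ge60$ and $\rho=\min(1,\kappa\varepsilon)$. If*

$$1\le m\le c\rho\sqrt{N/\log(\kappa N)},$$

*then $\mathcal E(m)\ge\rho/240$.*

The example is a small perturbation of the map $(x,y)\mapsto(x,\lambda W(y-\Theta x))$. Here $\lambda$ has order $\kappa$, $\Theta$ is a diagonal sign matrix and $W$ is a random orthogonal matrix. The inverse contains $\Theta$ at full strength and $W^T$ only at strength $1/\lambda$. In the observations, however, $W$ hides everything about $\Theta$ except about $m^2$ inner products.

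### 3.2 Reconstruction above $\sqrt N$ patterns

#### 3.2.1 When can the error be reduced?

Regression tests a candidate inverse $S$ through its left residual $ST-I$. With somewhat more than $\sqrt N$ patterns, one can also estimate the norm of the right residual $TS-I$, simultaneously for all sparse candidates. Together with linear statistics of $T$, the two residuals give the following bound.

**Theorem 3.3.** *For every $\kappa\ge1$, if*

$$m\ge K\varepsilon^{-2}\sqrt{Nk\log(3N/\varepsilon)},$$

*then $\mathcal E(m)\le8\sqrt\kappa\,\varepsilon$. When $m<N$, this is achieved by non-adaptive Bernoulli patterns and exhaustive search.*

#### 3.2.2 Can it be reduced further?

**Theorem 3.4.** *Let $\rho=\min(1,\sqrt\kappa\,\varepsilon)$ and $m\ge1$. Suppose an integer $J\ge4$ and a positive even integer $n$ satisfy*

$$\kappa\ge8J,\qquad Jn\le\tfrac12\rho^2N,\qquad (2m/n)^{J-1}n^2\log\kappa\le\tfrac1{50}.$$

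*Then $\mathcal E(m)\ge\frac18\sqrt{n/N}$.*

In this example, one block of the inverse is a multiple of a product of $J-1$ random rotations. The product is close to $I$ or to $-I$, and forward measurements cannot tell which. Scaling the other rows and the other columns by about $\kappa^{-1/2}$ makes the inverse compressible. The two scalings together produce a condition number of order $\kappa$.

### 3.3 The trade-off for $\ell_1$ reconstruction

Let $h_i^T$ be the $i$-th row of $T^{-1}$, and let $\sigma_k(h)_1$ be the $\ell_1$ distance from $h$ to the $k$-sparse vectors. The usual stability guarantee for $\ell_1$ minimization implies

$$\max_i\|\hat h_i-h_i\|\le\frac b{\sqrt k}\max_i\sigma_k(h_i)_1 . \tag{2}$$

By [15], the $\ell_1$ program of [5] achieves Eq. 2 with $b=1$ from $O(\kappa^2k\log N)$ Gaussian patterns. We recall the deduction in Section F. The factor $\kappa^2k$ is necessary up to logarithms.

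**Theorem 3.5.** *Let $b\ge1$ and $J=\lceil2\log_2(\kappa^2k)\rceil+8$, and assume $\kappa\ge4J$. Suppose an $m$-pattern scheme achieves Eq. 2 with probability at least $2/3$ for every $T$ with singular values in $[1,\kappa]$. Then*

$$m\ge\min\left\{\frac{\kappa^2k}{256\,b^2J^3},\ \frac N{4J}\right\}.$$

These matrices satisfy $\kappa_{2k}(T)\le\kappa$. The bound therefore also applies to any scheme that guarantees Eq. 2 under that restricted condition alone.

## 4 Comparison with Existing Methods

**Comparison on accuracy.** Definition 3.1 includes the direct method of [5] and the two-stage method that first acquires $T$ and then inverts it. The lower bounds apply to both.

Two choices of $\varepsilon$ illustrate Theorem 3.1 for large $\kappa$. When $\varepsilon=1/\kappa$, the optimal error is of constant order at $N^{0.49}$ patterns and of order $\kappa^{-1/2}$ at $N^{0.51}$ patterns. When $\varepsilon=\kappa^{-1/2}$, it remains of constant order even at $N^{0.99}$ patterns.

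**Comparison on complexity.** The $\ell_1$ method solves $N$ linear programs. Under the assumptions of Theorem 3.5, with $b$ constant and $N\ge\kappa^2k$, unlimited computation and adaptivity can reduce its pattern count only by logarithmic factors. The decoder in Theorem 3.3 is not efficient. It establishes what information the measurements contain.

## 5 Conclusion and future work

For compressible inverses, the dependence on conditioning identified in [5] is a limit on the information in the measurements. In the regime of Theorem 3.1, the optimal amplification of the compression error is $\kappa$ below $\sqrt N$ patterns and $\sqrt\kappa$ above, until the error saturates.

We leave open whether the $\sqrt\kappa$ bound can be attained in polynomial time, and how the transition depends on $k$ and $\varepsilon$. Our lower bounds do not cover the smaller classes of nonnegative or diagonally dominant transport matrices, where better guarantees may hold.

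## Supplementary Material

Bernoulli matrices have independent uniform $\pm1$ entries. Each lower bound constructs a square matrix $T_0$ of size at most $N$ and uses $T=\operatorname{diag}(T_0,I)$. We write $H_0=T_0^{-1}$. One product with $T$ can be computed from one product with $T_0$.

### A Proof of Lemma 3.1

Let $L$ be an $N\times m$ Bernoulli matrix. On any fixed $d$-dimensional subspace,

$$\tfrac12\|v\|\le\|L^Tv\|/\sqrt m\le\tfrac32\|v\|$$

holds for all $v$, except with probability $2e^{Kd-cm}$ [18, Section 4.6]. Apply this to every subspace spanned by one coordinate vector and $k$ columns of $T^T$. There are at most $N^{k+1}$ of them. For $m\ge Kk\log N$, all the inequalities hold together with probability at least $2/3$.

Let $\hat h_i$ minimize $\|C^Tu-L^Te_i\|=\|L^T(T^Tu-e_i)\|$ over $k$-sparse $u$. Let $s_i^T$ be the $i$-th row of the matrix $S$ in Definition 3.1. Since $T^Th_i=e_i$,

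$$\|\hat h_i-h_i\|\le\|T^T\hat h_i-e_i\|\le3\|T^Ts_i-e_i\|\le3\kappa\|s_i-h_i\|.$$

Square and average over $i$. ∎

### B Proof of Theorem 3.2

**The example.** Put $n=\lfloor\rho^2N/72\rfloor$, $\lambda=\kappa/15\ge4$ and $\eta=1/(8\lambda\sqrt n)$. If $c$ is small enough, the hypothesis ensures that $n\ge\rho^2N/144$, that $m<n$, and that $n$ exceeds any prescribed absolute constant.

Choose independently a uniform $\theta\in\{\pm1\}^n$, a Haar matrix $W\in O(n)$ and an $n\times2n$ standard Gaussian matrix $G$. Write $\Theta=\operatorname{diag}(\theta)$ and $\eta G=[\Gamma_1,\Gamma_2]$. Set

$$T_0=5\begin{pmatrix}I&0\\ \lambda W(\Gamma_1-\Theta)&\lambda W(I+\Gamma_2)\end{pmatrix}.$$

The Gaussian bound $\Pr(\|G\|>\sqrt n+\sqrt{2n}+u)\le e^{-u^2/2}$ shows that $\|G\|\le4\sqrt n$ with probability at least $1-e^{-n}$. On this event $\|\eta G\|\le1/(2\lambda)$, and

$$\|T_0\|\le5\big(\tfrac32+\sqrt2\lambda\big)\le\kappa .$$

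Block inversion gives

$$5H_0=\begin{pmatrix}I&0\\ \Theta&0\end{pmatrix}+\begin{pmatrix}0&0\\F_1&F_2\end{pmatrix},$$

where

$$F_1=-(I+\Gamma_2)^{-1}(\Gamma_1+\Gamma_2\Theta),\qquad F_2=\lambda^{-1}(I+\Gamma_2)^{-1}W^T .$$

Both $F_1$ and $F_2$ have norm at most $2/\lambda\le1/2$, so $\|H_0\|\le1$. The first summand has at most two nonzeros per row and column. The second contributes to $H_0$ a matrix of squared Frobenius norm at most

$$\frac{8n}{25\lambda^2}=\frac{72n}{\kappa^2}\le\varepsilon^2N .$$

Hence $T\in\mathcal T$ on this event.

The $i$-th diagonal entry of the lower left block of $H_0$ then has sign $\theta_i$ and magnitude at least $1/10$. An estimate with Frobenius error at most $\sqrt n/20$ therefore gives a sign vector $\hat\theta$ with at most $n/4$ mistakes.

**The information in the observations.** Fix the scheme's random seed. We may assume that its queries $l_1,\dots,l_m\in\mathbb R^{2n}$ to $T_0$ are orthonormal, since components along earlier queries have known answers. The informative part of the $t$-th answer is

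$$w_t=Wz_t,\qquad z_t=[-\Theta,I]\,l_t+\eta Gl_t .$$

Condition on $\mathcal G_t=(\theta,z_{<t},w_{<t})$, which determines $l_t$. By rotation invariance and induction on $t$, the vector $Gl_t$ is standard Gaussian. Independently of it, $W$ is uniform among the orthogonal matrices satisfying $Wz_s=w_s$ for all $s<t$.

Let $V=\operatorname{span}(w_{<t})$, which almost surely has dimension $t-1$. Write $w_t=p+\sqrt y\,u$, with $p\in V$, $y\ge0$ and $u$ a unit vector in $V^\perp$. Given $\mathcal G_t$, the three components are independent and have the following laws.

- The vector $p$ is Gaussian on $V$, with covariance $\eta^2I$ and mean of norm at most $\sqrt2$.
- The variable $y/\eta^2$ is noncentral chi-squared with $n-t+1\ge2$ degrees of freedom, and $\mathbb Ey\le2+n\eta^2\le3$.
- The direction $u$ is uniform on the unit sphere of $V^\perp$.

A central chi-squared density with at least two degrees of freedom is bounded by $1/2$. The noncentral density is a mixture of such densities. Thus the density of $y$ is at most $1/(2\eta^2)$.

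Define a reference law $q_t(\cdot\mid w_{<t})$ by taking $p$ standard Gaussian on $V$, $y$ exponential with mean one, and $u$ uniform, independently. This law does not involve $\theta$. Adding the relative entropies of the components gives

$$\mathrm{KL}\big(\operatorname{Law}(w_t\mid\mathcal G_t)\,\|\,q_t\big)\le\Big[(t-1)\log\tfrac1\eta+1\Big]+\Big[2\log\tfrac1\eta+3\Big].$$

By convexity, the same bound holds when we condition only on $(\theta,w_{<t})$. Mutual information is at most the average relative entropy to any reference law independent of $\theta$. The chain rule therefore yields

$$I(\theta;w_1,\dots,w_m)\le\sum_{t=1}^m\Big[(t+1)\log\tfrac1\eta+4\Big]\le Km^2\log(\kappa N).$$

**Conclusion.** A fixed sign vector is within Hamming distance $n/4$ of $\theta$ with probability at most $e^{-n/8}$. Fano's inequality gives

$$\Pr(\hat\theta\text{ has at most }n/4\text{ mistakes})\le\frac{Km^2\log(\kappa N)+\log2}{n/8}\le\frac12$$

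when $c$ is small enough. This holds for every seed.

A scheme guaranteeing error $\frac1{20}\sqrt{n/N}$ on $\mathcal T$ would make this probability at least $\frac23(1-e^{-n})>\frac12$. Hence $\mathcal E(m)\ge\frac1{20}\sqrt{n/N}\ge\rho/240$. ∎

### C Proof of Theorem 3.3

**Candidates.** The $k$-sparse vectors in the unit ball have an $\varepsilon$-net of size at most $(3N/\varepsilon)^k$. Form all $N\times N$ matrices with rows in this net. Project each one, in Frobenius norm, onto the convex set $\{S:\|S\|\le1\}$. Call the resulting family $\mathcal F$. Then

$$\log|\mathcal F|\le Nk\log(3N/\varepsilon).$$

Put $\delta=2\varepsilon$. Every $T\in\mathcal T$ has some $S\in\mathcal F$ with $\|T^{-1}-S\|_\circ\le\delta$. To obtain it, keep the largest $k$ entries of each row of $T^{-1}$, round to the net, and project. Projection cannot increase the distance, because $\|T^{-1}\|\le1$.

For $S,S'\in\mathcal F$, define the statistics

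$$\alpha_T(S)=\|ST-I\|_\circ^2,\qquad\beta_T(S)=\|TS-I\|_\circ^2,\qquad\gamma_T(S,S')=\kappa\,\langle S-S',S'TS\rangle .$$

**Lemma C.1.** *If $T,T'\in\mathcal T$ and all their corresponding statistics differ by at most $\kappa^2\delta^2$, then $\|T^{-1}-T'^{-1}\|_\circ\le4\sqrt\kappa\,\delta$.*

*Proof.* Write $T^{-1}=S+E$ and $T'^{-1}=S'+E'$, with $S,S'\in\mathcal F$ and $\|E\|_\circ,\|E'\|_\circ\le\delta$. We have $TS-I=-TE$ and $S'T'-I=-E'T'$. Hence $\beta_T(S)$ and $\alpha_{T'}(S')$ are at most $\kappa^2\delta^2$. The hypothesis transfers these bounds to the other matrix:

$$\|T'S-I\|_\circ\le\sqrt2\kappa\delta,\qquad\|S'T-I\|_\circ\le\sqrt2\kappa\delta .$$

The same two identities give

$$S'T'S=S-E'-E'(T'S-I),\qquad S'TS=S'-E-(S'T-I)E .$$

Subtracting, and writing $\Delta=T^{-1}-T'^{-1}$, we obtain

$$\Delta=S'(T'-T)S+E'(T'S-I)-(S'T-I)E .$$

Take the inner product with $D=S-S'$. Since $\|D\|\le2$ and $|\langle D,AB\rangle|\le\|D\|\,\|A\|_\circ\|B\|_\circ$,

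$$\langle D,\Delta\rangle\le\kappa\delta^2+4\sqrt2\,\kappa\delta^2\le7\kappa\delta^2 .$$

Finally $\Delta=D+E-E'$, so $\|\Delta\|_\circ^2\le7\kappa\delta^2+2\delta\|\Delta\|_\circ$. Therefore

$$\|\Delta\|_\circ\le(1+\sqrt{1+7\kappa})\,\delta\le4\sqrt\kappa\,\delta .\qquad∎$$

**Estimating the statistics.** If $m\ge N$, measure $T$ completely. Otherwise let $L_1,L_2$ be independent $N\times q$ Bernoulli matrices, where $q=\lfloor m/2\rfloor$. Put $\Pi_i=L_iL_i^T/q$ and

$$t=2\log|\mathcal F|+5,\qquad\xi=\sqrt t/q .$$

By taking the constant in the theorem large, we may assume $\xi\le c\varepsilon^2\le1$ for any prescribed absolute constant $c$.

The Hanson–Wright inequality [18, Theorem 6.2.1] shows that each fixed matrix $A$ satisfies

$$|\operatorname{tr}(A\Pi_i)-\operatorname{tr}A|\le K\Big(\|A\|_F\sqrt{t/q}+\|A\|\,t/q\Big) \tag{3}$$

with probability at least $1-2e^{-t}$. As $q\le N$, the right side is at most $KN\|A\|\xi$.

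After expanding the squares in $\alpha_T$ and $\beta_T$, three kinds of quantity remain to be estimated.

1. *The traces $\operatorname{tr}(BT)$, with $B=S$ or $B=S(S-S')^TS'$.* Use $\operatorname{tr}(BT\Pi_1)$. Since $\|B\|\le2$, the error is at most $KN\kappa\xi$.

2. *The norms $\|ST\|_F^2$.* Use $\|STL_1\|_F^2/q$. Eq. 3 with $A=T^TS^TST$ bounds the error by $KN\kappa^2\xi$.

3. *The norms $\|TS\|_F^2$.* Use the observable quantity
$$\operatorname{tr}\big((T\Pi_1S)^T(T\Pi_2S)\big)=\operatorname{tr}(A\Pi_2),\qquad A=SS^T\Pi_1T^TT .$$
With probability at least $0.9$, we have $\|L_1\|\le K\sqrt N$ [18, Section 4.4]. Condition on such an $L_1$. Then $\|A\|\le K\kappa^2N/q$ and $\operatorname{rank}A\le q$, so $\|A\|_F\le K\kappa^2N/\sqrt q$. Eq. 3 for $\Pi_2$ gives
$$|\operatorname{tr}(A\Pi_2)-\operatorname{tr}A|\le KN\kappa^2(\xi+\xi^2).$$
Also $\operatorname{tr}A=\operatorname{tr}(T^TTSS^T\Pi_1)$. An unconditional application of Eq. 3 for $\Pi_1$ puts this within $KN\kappa^2\xi$ of $\|TS\|_F^2$.

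We have used Eq. 3 at most $5|\mathcal F|^2$ times. The total failure probability is at most $0.1+10e^{-5}<1/3$. Outside the failure event, every statistic is estimated to within $K\kappa^2\xi\le\kappa^2\delta^2/3$.

**The decoder.** Fix an enumeration of a countable dense subset of $\mathcal T$. Select its first member $T'$ whose statistics are all within $\kappa^2\delta^2/2$ of the estimates, and output $T'^{-1}$. Output zero if there is none.

Outside the failure event, such a member exists by continuity. Lemma C.1 then bounds the error by $4\sqrt\kappa\,\delta=8\sqrt\kappa\,\varepsilon$. ∎

### D Hiding a sign in the inverse

Let $\mu$ be Haar probability measure on $SO(n)$. For a bounded probability density $f$, write $\operatorname{Ent}f=\int f\log f\,d\mu$. For an $n\times m$ matrix $Y$ with orthonormal columns, define

$$Q_Yf(X)=\int f(XZ)\,dZ,$$

where $Z$ is uniform on the subgroup $\{Z\in SO(n):ZY=Y\}$. Thus $Q_Yf$ is the conditional expectation of $f(X)$ given $XY$.

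We use the following published inequality [3, Theorem 6 and Proposition 9]. Suppose subspaces $V_i\subseteq\mathbb R^n$ and weights $c_i>0$ satisfy $\sum_ic_iP_{V_i}\preceq I$, where $P_{V_i}$ is the orthogonal projection. If each $f_i\ge0$ depends only on the restriction of $X\in SO(n)$ to $V_i$, then

$$\int\prod_if_i^{c_i/2}\,d\mu\le\prod_i\Big(\int f_i\,d\mu\Big)^{c_i/2}. \tag{4}$$

The next lemma is its standard entropy form.

**Lemma D.1.** *For a uniformly random $Y$, we have $\mathbb E\operatorname{Ent}(Q_Yf)\le(2m/n)\operatorname{Ent}f$.*

*Proof.* Fix an orthonormal basis. Let $Y_i$ run over its $\binom nm$ subsets of size $m$, and let $V_i$ be their spans. The weights $c_i=(n/m)\binom nm^{-1}$ satisfy $\sum_ic_iP_{V_i}=I$.

By Eq. 4, the function $\varphi=\prod_i(Q_{Y_i}f)^{c_i/2}$ has integral at most one. Gibbs' inequality gives

$$\operatorname{Ent}f\ge\int f\log\varphi\,d\mu=\sum_i\frac{c_i}2\operatorname{Ent}(Q_{Y_i}f).$$

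Average over a uniformly random basis. ∎

**The construction.** Let $n$ be even, $0<\eta\le1$ and $J=j+1\ge2$. Choose a uniform sign $\omega\in\{\pm1\}$. Draw $R_1,\dots,R_j$ from product Haar measure on $SO(n)$, conditioned on

$$\|P-\omega I\|\le\eta,\qquad P=R_j\cdots R_1 .$$

Independently draw Haar matrices $U_1,\dots,U_j\in O(n)$, and put $U_J=I$. Let $\mathcal R$ be the $J\times J$ block matrix with $R_s$ in position $(s+1,s)$ and zeros elsewhere. Define

$$M=(I-\mathcal R)\operatorname{diag}(U_1,\dots,U_J).$$

Since $\|\mathcal R\|=1$ and $\mathcal R^J=0$, we have $\|M\|\le2$ and $\|M^{-1}\|\le J$. The matrix $M^{-1}$ is block lower triangular. For $s\ge t$, its $(s,t)$ block is the orthogonal matrix $U_s^TR_{s-1}\cdots R_t$. In particular, its $(J,1)$ block is $P$.

**Lemma D.2.** *Suppose $m\ge1$ and $(2m/n)^jn^2\log(3/\eta)\le1/50$. No algorithm making $m$ adaptive products with $M$ can guess $\omega$ with probability greater than $3/5$.*

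*Proof.* We first remove adaptivity. For a query with blocks $l^{(1)},\dots,l^{(J)}$, the answer is determined by $l^{(J)}$ and the vectors $U_sl^{(s)}$ and $R_sU_sl^{(s)}$ for $s\le j$.

Orthogonalize successive queries separately in each block. Condition on $\omega$, on all the $R_s$, and on the images under the $U_s$ of all earlier directions. The image of a new direction under $U_s$ is then uniform on the unit sphere orthogonal to the earlier images in that block. Consequently the whole interaction can be simulated from

$$\mathcal D=(Y_s,R_sY_s)_{s\le j},$$

where the $Y_s$ are independent uniform $n\times m$ orthonormal frames, independent of $\omega$ and of the $R_s$. The simulator assigns the next unused column of $Y_s$ to each new direction in block $s$.

Now fix $\omega$. Let $f_0$ be the uniform density on $\{X\in SO(n):\|X-\omega I\|\le\eta\}$. By the volume bound, at most $(3/\eta)^{n^2}$ operator-norm balls of radius $\eta$ with centers in $SO(n)$ cover $SO(n)$. They all have the same Haar measure, so

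$$\operatorname{Ent}f_0\le n^2\log(3/\eta).$$

Let $\mathbb P_0$ be the reference experiment in which the $R_s$ are independent Haar matrices. The experiment $\mathbb P_\omega$ has density $f_0(R_j\cdots R_1)$ with respect to $\mathbb P_0$. The likelihood ratio of $\mathcal D$ is therefore

$$\Lambda=\int f_0(R_jZ_j\cdots R_1Z_1)\,dZ_1\cdots dZ_j,$$

where $Z_s$ is uniform on the subgroup fixing $Y_s$.

Define probability densities recursively by

$$f_s(X)=(Q_{Y_s}f_{s-1})(XR_s).$$

Then $\Lambda=(Q_{Y_j}f_{j-1})(R_j)$. Under $\mathbb P_0$, the objects $f_{s-1}$, $Y_s$ and $R_s$ are independent. Translation preserves entropy, so Lemma D.1 gives

$$\mathbb E_0\operatorname{Ent}f_s\le(2m/n)\,\mathbb E_0\operatorname{Ent}f_{s-1}.$$

Integrating first over the Haar matrix $R_j$, we conclude that

$$\mathbb E_0[\Lambda\log\Lambda]=\mathbb E_0\operatorname{Ent}f_j\le(2m/n)^jn^2\log(3/\eta)\le\tfrac1{50}.$$

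By Pinsker's inequality, the law of $\mathcal D$ under either sign is within total variation distance $1/10$ of its law under $\mathbb P_0$. The laws for the two signs are thus within $1/5$ of each other. Any guess succeeds with probability at most $\frac12(1+\frac15)=\frac35$. ∎

### E Proofs of Theorems 3.4 and 3.1

**Proof of Theorem 3.4.** Put $\tau=\sqrt{8/\kappa}$, so that $J\tau^2\le1$ and $\tau\le1/2$. Take $M$ from Section D with $\eta=\tau$. Since $\log(3/\tau)\le\log\kappa$, Lemma D.2 applies. Set

$$D_1=\operatorname{diag}(\tau I,\dots,\tau I,I),\qquad D_2=\operatorname{diag}(I,\tau I,\dots,\tau I),$$

$$T_0=4D_2^{-1}MD_1^{-1},\qquad H_0=\tfrac14D_1M^{-1}D_2 .$$

A product with $T_0$ requires one product with $M$, and $\|T_0\|\le8/\tau^2=\kappa$.

The $(J,1)$ block of $4H_0$ is $P$. The other $j$ blocks of its last block row are orthogonal matrices multiplied by $\tau$, as are the other $j$ blocks of its first block column. The rest is a $j\times j$ block submatrix of $M^{-1}$ multiplied by $\tau^2$. Hence

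$$\|4H_0\|\le1+2\tau\sqrt j+\tau^2J\le4 .$$

Let $S$ have $\omega I/4$ in block $(J,1)$ and zeros elsewhere. It has at most one nonzero per row and column, and

$$\|H_0-S\|_F^2\le\frac n{16}\big(\tau^2+2j\tau^2+j^2\tau^4\big)\le\frac{3Jn\tau^2}{16}=\frac{3Jn}{2\kappa}\le\varepsilon^2N .$$

Thus every realization of $T$ belongs to $\mathcal T$.

The trace of the $(J,1)$ block of $H_0$ has sign $\omega$ and magnitude at least $n(1-\tau)/4\ge n/8$. An estimate with Frobenius error below $\sqrt n/8$ changes this trace by less than $n/8$, and so reveals $\omega$. By Lemma D.2, no scheme achieves such an error with probability $2/3$. ∎

**Proof of Theorem 3.1.** The upper bounds follow from Lemma 3.1, Theorem 3.3 and $\mathcal E(m)\le1$. For $a<1/2$, the hypothesis of Theorem 3.2 holds for large $N$.

For $a>1/2$, take $J=\lceil3/(1-a)\rceil+1$. Then $4\le J\le5/(1-a)$ and $\kappa\ge8J$. Put $\rho=\min(1,\sqrt\kappa\,\varepsilon)$, and let $n$ be the largest even integer at most $\rho^2N/(2J)$.

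With the other parameters fixed, $(2m/n)^{J-1}n^2\log\kappa=O(1/N)$. Also $n\ge\rho^2N/(3J)$ for large $N$. Theorem 3.4 gives

$$\mathcal E(m)\ge\frac\rho{8\sqrt{3J}}\ge\frac{\rho\sqrt{1-a}}{32}.\qquad∎$$

### F Proof of Theorem 3.5

A scheme with no patterns cannot satisfy Eq. 2 for both $I$ and $-I$, so $m\ge1$. Suppose the conclusion fails, and put $n=4m$. Then

$$Jn<N,\qquad n<\frac{\kappa^2k}{64\,b^2J^3}.$$

Take $M$ from Section D with $\eta=1/2$. As $n\le\kappa^2k$, the choice of $J$ gives

$$(2m/n)^{J-1}n^2\log6\le2^{-7}\log6<\tfrac1{50},$$

so Lemma D.2 applies.

Put $\tau=4\sqrt J/\kappa\le J^{-1/2}$ and $\nu=1/(2\sqrt J)$. Let $D=\operatorname{diag}(1,\tau,\dots,\tau)$ have size $Jn$. Set

$$T_0=\nu^{-1}D^{-1}M,\qquad H_0=\nu M^{-1}D .$$

Then $\|T_0\|\le2/(\nu\tau)=\kappa$. The first column of $M^{-1}$ has norm $\sqrt J$, so $\|H_0\|\le\nu(\sqrt J+\tau J)\le1$. The singular values of $T$ therefore lie in $[1,\kappa]$.

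Each row of $M^{-1}$ has $Jn$ entries and Euclidean norm at most $\sqrt J$, so its $\ell_1$ norm is at most $J\sqrt n$. Approximating each row of $H_0$ by its first entry gives

$$\frac b{\sqrt k}\max_i\sigma_k(h_i)_1\le b\nu\tau J\sqrt{n/k}<\frac\nu2 .$$

The first entry of the $(J,1)$ block of $H_0$ is $\nu P_{11}$. It has sign $\omega$ and magnitude at least $\nu/2$. Any estimate satisfying Eq. 2 therefore reveals $\omega$, contradicting Lemma D.2. ∎

**The known upper bound.** Theorem 1 of [15] states the following. If $X$ has $m$ independent $\mathcal N(0,\Sigma)$ rows in $\mathbb R^N$, then with probability at least $1-Ke^{-cm}$,

$$\frac{\|Xv\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}v\|-9\max_i\sqrt{\Sigma_{ii}}\sqrt{\frac{\log N}m}\,\|v\|_1\quad\text{for all }v .$$

For Gaussian patterns, apply it to $X=C^T$ and $\Sigma=TT^T$. If $m\ge K\kappa^2k\log N$, every $v\in\ker C^T$ satisfies $\|v\|\le\|v\|_1/(4\sqrt k)$.

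Let $\hat h_i$ minimize $\|u\|_1$ subject to $C^Tu=L^Te_i$, and put $v=\hat h_i-h_i$. Let $\Omega$ index the largest $k$ entries of $h_i$. Minimality gives

$$\|v\|_1\le2\|v_\Omega\|_1+2\sigma_k(h_i)_1\le\tfrac12\|v\|_1+2\sigma_k(h_i)_1 .$$

Hence $\|v\|\le\sigma_k(h_i)_1/\sqrt k$, which yields Eq. 2 with $b=1$.
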